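# Faster Approximation for Knapsack Problems with Multiple Constraints, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** We study knapsack problems in which each item has one weight and each of $k$ constraints bounds the weight selected from a given set of items. For fixed $k$, Zhang and Zhang gave a fully polynomial time approximation scheme (FPTAS) for the integer version in which the exponent of $1/\varepsilon$ is $\max\{3,2^{k+1}-2\}$. They asked whether the 0/1 version has an FPTAS that is linear in $n$. We prove the following for both versions.

1) For fixed $k\ge2$ there is an FPTAS that is linear in $n$ and has exponent $\max\{3,2^{k-1}-1\}$, up to logarithmic factors in $1/\varepsilon$.

2) The $\ell$-SUM problem with $\ell=(1-o(1))2^{k-2}$ reduces to approximation with $k$ constraints, which in turn reduces to $(2^k-1)$-SUM. Hence the best exponent is $\Theta(2^k)$ if and only if the best exponent for $\ell$-SUM is $\Theta(\ell)$. If the latter is $(1/2-o(1))\ell$, our exponent is within a factor $4+o(1)$ of the best possible.

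3) If $k$ is part of the input and $P\ne NP$, no polynomial time algorithm achieves ratio $k^{1-\sigma}$ for any $\sigma>0$.

**Keywords** knapsack problem, approximation algorithm, FPTAS, $\ell$-SUM

## 1 Introduction

Approximation schemes for the knapsack problem have been refined for fifty years [2–7]. With two or more arbitrary constraints there is no FPTAS unless $P=NP$ [8]. Zhang and Zhang [1] showed that an FPTAS does exist for any fixed number $k$ of constraints, provided that an item has the same weight in all constraints containing it. Their exponent grows exponentially with $k$. We know of no later improvement for $k\ge2$, and of no earlier evidence that this growth is necessary. In this paper we reduce the exponent by a factor of more than four for every $k\ge3$, and we tie its growth to that of the $\ell$-SUM problem.

The closest work concerns arbitrary constraints. Kulik and Shachnai [9] reduced $\ell$-SUM to two-dimensional knapsack with $\varepsilon$ about $1/\ell$. Bringmann, Kulik and Węgrzycki [10] recently gave a converse reduction, and a meet-in-the-middle scheme with time $n^{(k-1)/(2\varepsilon)+O(k)}$. The hard instances in these papers give an item different weights in different constraints, so they are not available here. Double-exponential lower bounds in the dimension have also been derived for some exact problems, such as high-multiplicity bin packing [11].

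### 1.1 The Problems

Write $[n]=\{1,\dots,n\}$. An instance consists of positive integer values $v_j$ and weights $w_j$ $(j\in[n])$, sets $S_i\subseteq[n]$, and positive integer capacities $b_i$ $(i\in[k])$. The task is

$$\max\sum_{j=1}^n v_jx_j\qquad\text{s.t.}\quad\sum_{j\in S_i}w_jx_j\le b_i,\quad i\in[k].$$

We use the names of [1]. For fixed $k$, the problem is *0/1 $k$-CKP* if $x_j\in\{0,1\}$, and *Integer $k$-CKP* if $x_j$ ranges over the non-negative integers. When $k$ is part of the input, the names are *0/1 MCKP* and *Integer MCKP*. As usual, every item lies in some $S_i$, and items that are infeasible on their own are deleted. An FPTAS must return a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$.

In *$\ell$-SUM* we are given $\ell$ lists of $N$ non-negative integers and a target $t$. The question is whether $t$ is a sum of one number from each list. Meeting in the middle solves it in about $N^{\lceil\ell/2\rceil}$ steps. For odd $\ell$, the exponent has recently been lowered by a small additive constant [12, 13].

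### 1.2 Main Results

1) For fixed $k\ge2$, both versions of $k$-CKP have the following deterministic schemes (Theorem 2). The first row answers the open problem of [1].

| Problem | Time in [1] | Time in this paper |
|---|---|---|
| 0/1 $k$-CKP | $O(n(n^2/\varepsilon)^{2^k})$ | $O(n\log(2/\varepsilon))+\tilde O(\varepsilon^{-\max\{3,\,2^{k-1}-1\}})$ |
| Integer $k$-CKP | $O(n+\varepsilon^{-(2^{k+1}-2)})$ | $O(n)+\tilde O(\varepsilon^{-\max\{3,\,2^{k-1}-1\}})$ |

For $k=2,3,4,5$, the integer exponents $6,14,30,62$ become $3,3,7,15$. These schemes can use more space than the integer scheme of [1]. A variant with exponent $\max\{3,2^k-k-1\}$ uses space $O(n)+\tilde O(\varepsilon^{-2})$, and so improves on both its time and its space.

2) Let $\gamma(k)$ be the best exponent of $n+1/\varepsilon$ for either version of $k$-CKP, and let $\alpha(\ell)$ be the best exponent of $N$ for $\ell$-SUM (Section 5.1 gives the definitions). Without any complexity assumption, for $k\ge3$,

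$$\alpha(\ell_k)\le\gamma(k)\le\max\{3,\alpha(2^k-1)\},$$

where $\ell_k\ge2^{k-3}$ and $\ell_k=(1-o(1))2^{k-2}$ (Theorem 4). The left inequality is the main new step. Conditional lower bounds follow in Section 5.4.

3) If $P\ne NP$, neither version of MCKP can be approximated within $k^{1-\sigma}$ in polynomial time, for any $\sigma>0$ (Theorem 1). Under this assumption, [1] obtained $k^{1/4-\sigma}$.

**Comment.** In Sections 3 and 4, an arithmetic operation on numbers polynomially bounded in $n$, $1/\varepsilon$ and the input numbers has unit cost. There, constants may depend on $k$, and $\tilde O$ hides powers of $\log(2/\varepsilon)$. Section 5 accounts for bit lengths. We do not use the Exponential Time Hypothesis, of which refutations have been announced (see [10, 15]).

### 1.3 Outline of the Paper

Section 2 treats MCKP. Section 3 replaces each class of items by a short list of candidate selections. Section 4 combines the lists into an FPTAS. Section 5 gives the two reductions, and Section 6 states an open problem.

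## 2 The Hardness of Approximation for Unbounded $k$

Zuckerman [16] proved that, for every $\sigma>0$, it is NP-hard to approximate Maximum Independent Set on $k$-vertex graphs within $k^{1-\sigma}$. We encode that problem with one constraint per vertex, as was done for arbitrary coefficients in [17]. Geometric weights, used for unsplittable flow in [18], make this possible in our setting. The adaptation is simple and may be folklore.

Given a graph on $[k]$ with edge set $E$, take $k$ items and put

$$v_j=1,\qquad w_j=2^j,\qquad S_i=\{i\}\cup\{j<i:\{i,j\}\in E\},\qquad b_i=2^i.$$

Constraint $i$ forces $x_i\le1$. If $x_i=1$, it also excludes all smaller neighbours of $i$. So every feasible integer vector is the indicator of an independent set. Conversely, an independent set puts load $2^i$ on constraint $i$ if it contains $i$, and load at most $2^i-2$ otherwise. This proves the following.

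**Theorem 1.** *If $P\ne NP$, then for no $\sigma>0$ does 0/1 MCKP or Integer MCKP have a polynomial time algorithm with ratio $k^{1-\sigma}$.*

The exponent 1 cannot be raised. Rounding down a basic optimal solution of the linear relaxation loses at most $k\max_jv_j$. The better of this solution and the best single item therefore has ratio $k+1$ (compare [1, Lemma 1]).

## 3 Short Lists for Items of One Type

This section assembles known techniques: the partition into types [1], the separation of large and small items [2, 3], and the merging of rounded lists along a tree [4].

### 3.1 Preparations

The *type* of item $j$ is $\{i:j\in S_i\}$. For non-empty $P\subseteq[k]$, let $T_P$ be the set of items of type $P$, and let $c_P=\min_{i\in P}b_i$.

A *bundle* of type $P$ is a subset of $T_P$, or a multiset in the integer version. We write $v(x)$ and $w(x)$ for its value and weight, and call it *admissible* if $w(x)\le c_P$. An admissible bundle is a feasible solution. Every feasible solution splits into admissible bundles, one of each type.

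Finding the best admissible bundle is an ordinary knapsack problem, which has a linear time 2-approximation in both versions [3, 19]. Run it for every type and let $V_0$ be the largest value found. Then

$$V_0\le\mathrm{OPT},\qquad v(x)\le2V_0\ \text{ for every admissible bundle }x.\tag{3.1}$$

Let $q\ge4$ be an integer, $\delta=V_0/q$ and $\rho=q\lceil\log_2q\rceil$. An item is *small* if its value is at most $\delta$, and *large* otherwise.

Put $\theta_0=\rho$ and $\theta_{h+1}=\theta_h+\lceil\theta_h/\rho\rceil$. A value $v\in(\delta,2V_0]$ lies in *cell* $h$ if $\theta_h\le\rho v/\delta<\theta_{h+1}$. We have

$$(1+1/\rho)\theta_h\le\theta_{h+1}\le(1+2/\rho)\theta_h.$$

Hence there are $g=O(\rho\log q)$ cells, and the ratio of two values in one cell is at least $1-2/\rho$. A table of size $O(q\rho)$, indexed by $\lfloor\rho v/\delta\rfloor$, gives the cell of a value in constant time.

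### 3.2 Algorithm LIST

**Input.** A type $P$ and the numbers $V_0,q$. Inadmissible bundles are discarded whenever they arise.

**Step 1.** Group the large items of $T_P$ by cell. For each cell, form a list whose entry $s$, for $0\le s\le2q$, consists of the $s$ lightest items of the cell, if there are that many. In the integer version, take $s$ copies of the lightest item instead.

**Step 2.** Place these $g$ lists at the leaves of a balanced binary tree. At each inner node, form all unions of one entry from each child. Keep the empty bundle and, for each cell, a lightest union whose value lies in that cell.

**Step 3.** Consider the sequence of small items of $T_P$ in order of non-increasing density $v_j/w_j$. In the integer version, use instead an infinite sequence of copies of the densest small item, if there is one. For $0\le s\le2q$, find the longest prefix of value at most $s\delta$.

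**Step 4.** Form all unions of an entry of the root list and a prefix from Step 3. For each value of $\lfloor v/\delta\rfloor$, keep a lightest union. Output the resulting list $\mathcal L_P$.

**Lemma 1.** *The list $\mathcal L_P$ has at most $2q+1$ entries and contains the empty bundle. There is an absolute constant $C\ge1$ such that, for every admissible bundle $x$ of type $P$, some $y\in\mathcal L_P$ satisfies*

$$w(y)\le w(x),\qquad v(y)\ge v(x)-C\delta.$$

*The time is $O(|T_P|\log q)+q^3\log^{O(1)}q$, and the first term is $O(|T_P|)$ in the integer version. The space is $O(|T_P|)+q^2\log^{O(1)}q$.*

*Proof.* The first sentence follows from (3.1) and Step 4.

*Error analysis.* By (3.1), $x$ has fewer than $2q$ large items. For a node $u$ of the tree, let $x_u$ be the part of $x$ made of large items whose cells lie below $u$. We claim that if $u$ has height $h$, its list has an entry of weight at most $w(x_u)$ and value at least $(1-2/\rho)^{h+1}v(x_u)$.

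At a leaf, take the entry with as many items as $x_u$. At an inner node, the union of the two entries given by induction weighs at most $w(x_u)$, so it is admissible. Either it is empty, or Step 2 keeps a bundle in its cell that is no heavier. This proves the claim. The tree has height $O(\log q)$, so the loss at the root is $O(\log q/\rho)\cdot2q\delta=O(\delta)$.

Let $x'$ be the small part of $x$, and let $y'$ be the prefix for $s=\lfloor v(x')/\delta\rfloor$. Then $v(y')\le v(x')$. Either $y'$ is the whole sequence or $v(y')>(s-1)\delta$. In both cases $v(y')\ge v(x')-2\delta$.

If $y'$ is non-empty, let $\lambda$ be the ratio of weight to value of its last item. By the density order, $y'$ minimizes $w-\lambda v$ over all bundles of small items. Hence

$$w(y')\le w(x')-\lambda\big(v(x')-v(y')\big)\le w(x').$$

So the union of $y'$ and the root entry weighs at most $w(x)$. Step 4 loses less than $\delta$ more in value and does not increase the weight.

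*Time and space.* In Step 1, linear time selection finds the $2q$ lightest items of each cell, and only these are sorted. Steps 2 and 4 perform $g$ merges, each in time $O((g+q)^2)$.

Step 3 takes time $O(|T_P|+q)$ in the integer version. In the 0/1 version, split the items at the median density and recurse only into parts that contain one of the $2q+1$ required boundaries. At depth $h$ there are at most $\min\{2^h,2q+1\}$ such parts, each of size at most $\lceil|T_P|/2^h\rceil$. The total work on them is $O(|T_P|\log q)$.

Unions are generated one at a time. Each retained entry is stored as its value, its weight and $O(1)$ pointers. This gives the space bound and allows any entry to be expanded into items. ∎

## 4 Fast FPTAS for 0/1 $k$-CKP and Integer $k$-CKP

A *selection* consists of one entry from each list $\mathcal L_P$. We find the best feasible selection by meeting in the middle [20], using range searching as in [10]. A range tree [21] for $M$ valued points in fixed dimension $d\ge1$ can be built in time $O(M\log^dM)$. Given a vector, it returns in time $O(\log^dM)$ a most valuable point that is coordinatewise at most that vector.

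We split the types according to the last constraint. This allows one type to be optimized without enumeration. Call $P$ a *left* type if $k\notin P$, and a *right* type if $k\in P$ and $P\ne\{k\}$. There are $2^{k-1}-1$ types of each kind.

**Algorithm FAST.**

**Input.** An instance of either version with $k\ge2$, and $\varepsilon\in(0,1)$.

**Step 1.** Compute $V_0$, put $q=\lceil C2^k/\varepsilon\rceil$, and run LIST for every type.

**Step 2.** For every choice of entries for the left types, record its value and its loads on constraints $1,\dots,k-1$. Store these points in a range tree.

**Step 3.** For every choice of entries for the right types that violates no constraint, let $b'_1,\dots,b'_k$ be the remaining capacities. Complete the choice with

1) a most valuable entry of $\mathcal L_{\{k\}}$ of weight at most $b'_k$, and

2) a most valuable left choice with loads at most $(b'_1,\dots,b'_{k-1})$.

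**Step 4.** Output the best selection found.

**Theorem 2.** *For fixed $k\ge2$, FAST is an FPTAS for Integer $k$-CKP with time*

$$O(n)+\tilde O\big(\varepsilon^{-\max\{3,\,2^{k-1}-1\}}\big).$$

*A variant has time $O(n)+\tilde O(\varepsilon^{-\max\{3,\,2^k-k-1\}})$ and space $O(n)+\tilde O(\varepsilon^{-2})$. Both statements hold for 0/1 $k$-CKP, with $O(n\log(2/\varepsilon))$ in place of $O(n)$ in the time bounds.*

*Proof. Error analysis.* Split an optimal solution into bundles, and replace each by the entry given by Lemma 1. No load increases, and the loss is at most $2^kC\delta\le\varepsilon V_0\le\varepsilon\,\mathrm{OPT}$.

Left types do not use constraint $k$, and type $\{k\}$ uses no other constraint. Thus the two choices in Step 3 are independent, and together they complete the right choice optimally. So FAST finds a best feasible selection.

*Time complexity.* Lemma 1 bounds Step 1. Each side has at most $M=(2q+1)^{2^{k-1}-1}$ choices. After sorting $\mathcal L_{\{k\}}$ by weight and computing prefix maxima, part 1) of Step 3 is a binary search. Steps 2–4 therefore take time $O(n+M\log^{k-1}M)$.

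*Space complexity.* For the variant, omit the range tree and enumerate the choices for the $2^k-k-1$ types with at least two elements. Complete each feasible choice by one binary search in each list $\mathcal L_{\{i\}}$. Only the lists and the best selection so far are stored. ∎

## 5 The Best Exponent and the $\ell$-SUM Problem

### 5.1 Preparations

Let $L\ge1$ bound the bit length of the numbers in an instance.

- Let $\alpha(\ell)$ be the infimum of all $p\ge1$ for which $\ell$-SUM has a deterministic algorithm with time $N^p(L+\log N)^{O(1)}$.
- Let $\gamma(k)$ be the infimum of all $p\ge1$ for which $k$-CKP has a deterministic FPTAS with time $(n+1/\varepsilon)^p(L+\log(n/\varepsilon))^{O(1)}$.

In these definitions, constants may depend on $\ell$, $k$ and $p$. All statements below hold whether $\gamma$ refers to the 0/1 or the integer version. Adding lists of zeros shows that $\alpha$ is non-decreasing.

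Call a family $\mathcal Y$ of subsets of $[m]$ *covering* if every non-empty $X\subseteq[m]$ has an element $i$ with $X\setminus\{i\}\in\mathcal Y$. For $m\ge1$, such a family contains $\emptyset$. The notion is close to that of an asymmetric covering code [22], and the next proof is a standard alteration argument.

**Lemma 2.** *For $m\ge1$ there is a covering family of size $2^{m-1}$. For $m\ge2$ there is one of size at most $2^m(2\ln m+1)/m$.*

*Proof.* For the first claim, take all subsets of $[m-1]$. For the second, take each subset of $[m]$ independently with probability $\pi=2\ln m/m<1$. Then add one set for each non-empty $X$ at which the condition fails. The expected size is at most

$$2^m\pi+\sum_X(1-\pi)^{|X|}=2^m\big(\pi+(1-\pi/2)^m\big)\le2^m(\pi+1/m).\qquad∎$$

For $k\ge3$, let $\ell_k$ be $2^{k-2}$ minus the least size of a covering family on $[k-2]$. By Lemma 2, $\ell_k\ge2^{k-3}$ and $\ell_k=(1-O(\log k/k))2^{k-2}$.

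### 5.2 From $\ell$-SUM to $k$-CKP

Values must be small, so that an FPTAS finds the exact optimum. Weights may be long, and we use their digits one after another.

Each subset of $[k-2]$ receives a group of items. A lower bound on the total value forces the first digit of all $k$ constraints to be tight. The resulting equations force further digits to be tight, and so on, until the value selected in every single group is determined. This makes each group choose one consistent pair of items. The last digit then tests the sum from above and below, as in [9, 10].

**Algorithm RED.**

**Input.** An integer $k\ge3$, a covering family $\mathcal Y$ on $[m]$ where $m=k-2$, and an instance of $\ell$-SUM with $\ell=2^m-|\mathcal Y|\ge1$. Let $\mathcal X$ be the family of subsets of $[m]$ not in $\mathcal Y$. Index the lists by $\mathcal X$, and write them as $A_X(1),\dots,A_X(N)$. All their numbers and the target $t$ lie in $[0,R]$, where $R=2^L$.

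**Step 1. Constants.** Put

$$\Lambda=((m+1)!)^{m+1},\qquad D=\Lambda^m,\qquad H=2^{m^2}DN,\qquad V=20H\cdot2^m.$$

Let $\bar v_0=8H$ and $\bar v_1=12H$. For $X,Y\subseteq[m]$, let $d(X)=|X|+1$ and define the integer

$$\omega_Y(X)=\begin{cases}\Lambda/d(X)^{|Y|+1}&\text{if }Y\subseteq X,\\0&\text{otherwise.}\end{cases}$$

**Step 2. Items.** For $X\subseteq[m]$, *group* $X$ consists of the items $(X,a,u)$ with $a\in\{0,1\}$ and

$$u\in\{D,2D,\dots,ND\}\ \text{ if }X\in\mathcal X,\qquad u\in\{-H,\dots,H\}\ \text{ if }X\in\mathcal Y.$$

This item has type $P(X,a)=X\cup\{m+1+a\}$, so it lies in exactly $d(X)$ constraints. The values are

$$v(X,0,u)=8H+u,\qquad v(X,1,u)=12H-u.$$

**Step 3. Digits.** Write $\mathcal Y=\{Y_1,\dots,Y_r\}$ in order of non-decreasing size, so that $Y_1=\emptyset$. For $h\le r$ and $i\in[k]$, put

$$z_h(X,a,u)=\omega_{Y_h}(X)\,v(X,a,u),\qquad\beta_{i,h}=\sum_{(X,a):\,i\in P(X,a)}\omega_{Y_h}(X)\,\bar v_a.$$

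The last digit $z_{r+1}$ is zero on the groups in $\mathcal Y$. For $X\in\mathcal X$, put

$$z_{r+1}(X,0,sD)=A_X(s),\qquad z_{r+1}(X,1,sD)=R-A_X(s).$$

The last digits of the capacities are

$$\beta_{i,r+1}=R\,|\{X\in\mathcal X:i\in X\}|\ \ (i\le m),\qquad\beta_{m+1,r+1}=t,\qquad\beta_{m+2,r+1}=\ell R-t.$$

**Step 4. Weights and capacities.** Let $Q$ be one more than the largest digit defined in Step 3. Put

$$w(X,a,u)=\sum_{h=1}^{r+1}z_h(X,a,u)\,Q^{r+1-h},\qquad b_i=\sum_{h=1}^{r+1}\beta_{i,h}\,Q^{r+1-h}.$$

All digits are non-negative integers, and all first digits are positive.

**Theorem 3.** *In both the 0/1 and the integer version, the instance built by RED has $\mathrm{OPT}\ge V$ if and only if the $\ell$-SUM instance has a solution. Moreover $n,V\le2^{O(k^4)}N$, and all numbers have $2^{O(k)}(L+\log N)$ bits. The construction takes time $2^{O(k^4)}N(L+\log N)^{O(1)}$. The constants here are absolute.*

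*Proof.* We prove the two implications and then bound the size.

*From a sum to a packing.* Suppose that $\sum_{X\in\mathcal X}A_X(s_X)=t$. Put $u_X=s_XD$ for $X\in\mathcal X$. For $Y\in\mathcal Y$, in order of non-increasing size, put

$$u_Y=-\sum_{X\supsetneq Y}\Big(\frac{d(Y)}{d(X)}\Big)^{|Y|+1}u_X.$$

Equivalently,

$$\sum_X\omega_Y(X)\,u_X=0\qquad(Y\in\mathcal Y).\tag{5.1}$$

We claim that every $u_X$ is an integer multiple of $\Lambda^{|X|}$ and satisfies $|u_X|\le2^{m(m-|X|)}DN$. This is clear for $X\in\mathcal X$. For $Y\in\mathcal Y$, use downward induction on $|Y|$. Each $u_X$ in the defining sum is a multiple of $\Lambda^{|Y|+1}$, and $d(X)^{|Y|+1}$ divides $\Lambda$. The sum has fewer than $2^m$ terms, with coefficients in $(0,1]$. The claim follows. In particular, $u_X$ is an integer and $|u_X|\le H$.

Select $(X,0,u_X)$ and $(X,1,u_X)$ for every $X$. Each group contributes $20H$, so the value is $V$.

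Fix $h\le r$. A constraint $i\le m$ contains both or neither of the selected items of a group, so its sum of $h$-th digits is $\beta_{i,h}$. In constraints $m+1$ and $m+2$, this sum differs from $\beta_{i,h}$ by $\pm\sum_X\omega_{Y_h}(X)u_X$, which is zero by (5.1). The last digits sum to $\beta_{i,r+1}$ in every constraint, by the choice of the $s_X$. Thus all constraints hold with equality.

*From a packing to a sum.* Take a feasible multiset of items with value at least $V$. Let $Z_{i,h}$ be the sum of the $h$-th digits of its items in constraint $i$. The $Z_{i,h}$ are non-negative integers and $0\le\beta_{i,h}<Q$. Therefore

$$\text{if }Z_{i,h'}=\beta_{i,h'}\text{ for all }h'<h,\text{ then }Z_{i,h}\le\beta_{i,h}.\tag{5.2}$$

Indeed, an excess in position $h$ contributes at least $Q^{r+1-h}$, which is more than all later digits of $b_i$ together.

Let $e_{X,a}$ be the total value selected from type $P(X,a)$, minus $\bar v_a$. Put $e_X=e_{X,0}+e_{X,1}$. For every $Y\subseteq[m]$ and $i\in[k]$, define

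$$E_{i,Y}=\sum_{(X,a):\,i\in P(X,a)}\omega_Y(X)\,e_{X,a},\qquad F_Y=\sum_Xd(X)\,\omega_Y(X)\,e_X.$$

Then $Z_{i,h}-\beta_{i,h}=E_{i,Y_h}$ for $h\le r$. We use three facts:

$$F_\emptyset=\Lambda\sum_Xe_X\ge0,\tag{5.3}$$

$$\sum_{i=1}^kE_{i,Y}=F_Y,\tag{5.4}$$

$$E_{i,Y}=F_{Y\cup\{i\}}\qquad(i\in[m]\setminus Y).\tag{5.5}$$

Here (5.3) holds because the value is at least $V$, and (5.4) holds because $|P(X,a)|=d(X)$. For (5.5), observe that $d(X)\omega_{Y\cup\{i\}}(X)$ equals $\omega_Y(X)$ if $i\in X$ and is zero otherwise.

We show by induction on $h\le r$ that $E_{i,Y_h}=0$ for all $i\in[k]$. By the induction hypothesis and (5.2), every $E_{i,Y_h}$ is at most zero. By (5.4), it is enough to prove $F_{Y_h}\ge0$.

For $h=1$ this is (5.3). For $h>1$, the covering property gives $i\in Y_h$ and $h'<h$ with $Y_h\setminus\{i\}=Y_{h'}$. Then $F_{Y_h}=E_{i,Y_{h'}}=0$ by (5.5). This completes the induction.

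Now $F_\emptyset=0$ by (5.4). By the covering property and (5.5), also $F_Y=0$ for every non-empty $Y\subseteq[m]$. The expression $F_Y$ involves only those $e_X$ with $X\supseteq Y$, and the coefficient of $e_Y$ is positive. Downward induction on $|Y|$ gives $e_Y=0$ for all $Y\subseteq[m]$. Thus every group contributes exactly $20H$.

Items with $a=0$ have values in $[7H,9H]$, and items with $a=1$ have values in $[11H,13H]$. One item gives at most $13H$, and three or more give at least $21H$. Two items with the same $a$ give at most $18H$ or at least $22H$. So group $X$ contributes exactly one item $(X,0,u)$ and one item $(X,1,u')$. Their total value $20H+u-u'$ forces $u=u'$.

For $X\in\mathcal X$, write this common label as $s_XD$. The first $r$ digits are tight, so (5.2) applies to the last digit of constraints $m+1$ and $m+2$. It gives

$$\sum_{X\in\mathcal X}A_X(s_X)\le t,\qquad\ell R-\sum_{X\in\mathcal X}A_X(s_X)\le\ell R-t.$$

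Hence the sum equals $t$.

*Size.* We have $H\le2^{O(k^4)}N$, $n\le2^{m+1}(2H+1)$, $Q\le2^{O(k^4)}(N+R)$ and $r\le2^m$. The stated bounds follow from the explicit formulas. ∎

**Note.** Values are integers. So with $\varepsilon=1/(2V)$, an FPTAS returns value at least $V$ exactly when $\mathrm{OPT}\ge V$.

### 5.3 From $k$-CKP to $\ell$-SUM

For the converse we follow the plan of [10]. Inequalities are replaced by equations on leading bits, by a known technique [23].

**Lemma 3.** *Let $b,y_1,\dots,y_l$ be integers in $[0,2^B)$, and put $G_h=\lfloor b/2^h\rfloor-\sum_p\lfloor y_p/2^h\rfloor$. Then $\sum_py_p\le b$ if and only if either $0\le G_0<l$, or $l\le G_h<2l$ for some $0\le h<B$.*

*Proof.* The inequality is equivalent to $G_0\ge0$. If $G_h\ge l$, then

$$\sum_py_p<2^h\Big(\sum_p\lfloor y_p/2^h\rfloor+l\Big)\le b.$$

Conversely, suppose that $G_0\ge l$. Since $G_B=0$, there is $h<B$ with $G_h\ge l>G_{h+1}$. Then $G_h\le2G_{h+1}+1<2l$. ∎

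**Theorem 4.** *For every $k\ge3$,*

$$\alpha(\ell_k)\le\gamma(k)\le\max\{3,\alpha(2^k-1)\}.$$

*Proof.* For the left inequality, fix a smallest covering family and apply Theorem 3 and the note after it. For fixed $k$, we have $n+1/\varepsilon=O(N)$, and the numbers have $O(L+\log N)$ bits.

For the right inequality, let $l=2^k-1$ and perform Step 1 of FAST. This gives $l$ lists of length $O(1/\varepsilon)$. By the proof of Theorem 2, it remains to find a best feasible selection $(y_P)$.

For an integer $V'\in[0,2lV_0]$, the condition that the value be at least $V'$ can be written as

$$\sum_P\big(2V_0-v(y_P)\big)\le2lV_0-V'.$$

Together with the capacity constraints, this gives $k+1$ inequalities. Each has one non-negative integer term per list, and all numbers have at most $B=O(L+\log n)$ bits.

By Lemma 3, each inequality is a disjunction of at most $l(B+1)$ equations, again with one term per list. Equations with a negative right-hand side can be dropped. The whole system is therefore a disjunction of at most $(l(B+1))^{k+1}$ systems of $k+1$ equations.

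Use the $k+1$ equations of a system as digits in base $l2^B$. No carries occur, so the system becomes one instance of $l$-SUM. Shorter lists are padded by repeating an entry.

Binary search finds the largest attainable $V'$, and repeated halving of the lists recovers a selection. The number of calls is polynomial in $L+\log(n/\varepsilon)$. Adding the cost of LIST gives the bound. ∎

### 5.4 Consequences

**Corollary 1.**

1) *$\gamma(k)=\Theta(2^k)$ if and only if $\alpha(\ell)=\Theta(\ell)$. Likewise, $\gamma(k)=o(2^k)$ if and only if $\alpha(\ell)=o(\ell)$.*

2) *If $\alpha(\ell)=(1/2-o(1))\ell$, then $(1/8-o(1))2^k\le\gamma(k)\le2^{k-1}-1$ for $k\ge3$.*

*Proof.* Theorem 4 gives $\alpha(2^{k-3})\le\gamma(k)\le\max\{3,\alpha(2^k)\}$. Part 1) follows because $\alpha$ is non-decreasing. Part 2) follows from Theorems 2 and 4 and the estimate for $\ell_k$. ∎

Two other assumptions give bounds for a single algorithm that handles all $k$. One is $FPT\ne W[1]$. The other is the Satisfiability Hypothesis of Stearns and Hunt [14] (see also [15]). We use it in this form: for no $\eta>0$ can 3SAT with $s$ variables and clauses in total be decided in time $2^{O(s^{1-\eta})}$.

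**Corollary 2.** *Consider deterministic $(1-\varepsilon)$-approximation algorithms for either version of MCKP.*

1) *If $FPT\ne W[1]$, none runs in time $f(k)(nL/\varepsilon)^{O(1)}$ for a computable $f$.*

2) *Under the Satisfiability Hypothesis, none runs in time $(nL/\varepsilon)^{O(2^{(1-\eta)k})}$ for a fixed $\eta\in(0,1)$.*

*Proof.* Given an $\ell$-SUM instance, put $k=\lceil\log_2\ell\rceil+3$ and pad to $2^{k-3}$ lists. Apply RED with $\mathcal Y$ equal to the family of all subsets of $[m-1]$, and take $\varepsilon=1/(2V)$.

1) This is a parameterized reduction, and $\ell$-SUM is $W[1]$-hard with parameter $\ell$ [24, 25].

2) The textbook reduction turns a 3SAT instance of size $s$ into Subset Sum with $\ell=O(s)$ numbers of $O(s)$ bits. This is $\ell$-SUM with lists $\{0,a\}$, so $N=2$. By Theorem 3, $nL/\varepsilon\le2^{\log^{O(1)}s}$ for the resulting knapsack instance. Also $2^k=O(s)$. The assumed algorithm would decide the formula in time $2^{s^{1-\eta}\log^{O(1)}s}=2^{O(s^{1-\eta/2})}$. ∎

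## 6 An Open Problem

If meeting in the middle is asymptotically optimal for $\ell$-SUM, the best exponent for $k$-CKP lies between $(1/8-o(1))2^k$ and $2^k/2$. We have not closed this factor of four. In our reduction, one factor of two is lost because only types containing exactly one of the last two constraints are used. The other is lost because each list occupies two types. Can a reduction avoid these losses, or is there an FPTAS with exponent $c\,2^k$ for some $c<1/2$ and all large $k$?
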